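# Worst-Case Ratios of Copositive Versus D.C. Bounds on Symmetric Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anstreicher and Burer showed that the best d.c. bound for a quadratic program over a polytope is dominated by the copositive bound built on the vertices. We determine how much improvement is guaranteed when a quadratic form is minimized over a polytope symmetric about the origin. Each bound is measured by its ratio to the optimal value, which is assumed negative. Among instances with d.c. ratio at most $R$, the worst copositive ratio has order exactly $R/\log^2R$, and the order is the same at every fixed level of Parrilo's hierarchy. At every fixed level the worst ratio in dimension $n$ is $n/(\log n)^{2+o(1)}$; for level zero, earlier results placed it between $\Omega(\sqrt n)$ and $n$. On the $n$-cube, where the relaxations use all $2^n$ vertices, it is $\log n/(\log\log n)^{2+o(1)}$.

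## 1. Introduction

Let $P\subset\Re^n$ be a full-dimensional polytope with $P=-P$, and let $Q$ be a symmetric matrix that is not positive semidefinite. We call $(P,Q)$ an *instance* of the problem

$$\mathrm{QPP}:\qquad v=\min\{x^TQx \mid x\in P\}.$$

Note that $v<0$. If the columns of $W$ are the vertices of $P$, the substitution $x=Wz$ turns QPP into a standard quadratic program over the simplex $\Delta$.

Anstreicher and Burer [2, Section 4] compare several lower bounds for such problems. Optimizing over the d.c. (difference of convex) decompositions of Bomze [7] gives

$$v_{\rm DC}=\min\{W^TQW\bullet Z \mid zz^T\preceq Z\preceq \operatorname{Diag}(z),\ z\in\Delta\}.\tag{1}$$

The strongest bound in their comparison is the copositive bound

$$v^0=\min\{W^TQW\bullet Z\mid E\bullet Z=1,\ Z\succeq0,\ Z\geqslant0\}.\tag{2}$$

It is level zero of Parrilo's hierarchy [14, 8],

$$v^r=\sup\{\lambda\mid W^TQW-\lambda E\in\mathcal K_r\},$$

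where $M\in\mathcal K_r$ means that $(\sum_i s_i^2)^r\sum_{i,j}M_{ij}s_i^2s_j^2$ is a sum of squares. Put $\rho_{\rm DC}=v_{\rm DC}/v$ and $\rho_r=v^r/v$. The dominance theorem of [2] and the nesting of the cones give

$$\rho_{\rm DC}\geqslant\rho_0\geqslant\rho_1\geqslant\cdots\geqslant1.$$

We ask how far the first inequality can be strengthened, and whether the later levels permit a better guarantee.

Several special cases have been studied. For the stable set problem, Ao and Xia [3] settled the comparison between the d.c. bound and the Lovász number that was left open in [2]. Semidefinite bounds on the $\ell_1$ ball are considered in [15, 9], and Xia [18] identifies one of them with the optimal d.c. bound. John's ellipsoid theorem gives $\rho_{\rm DC}\leqslant n$, and the rounding argument of Nemirovski, Roos and Terlaky [13] gives $\rho_{\rm DC}=O(\log n)$ on the cube. The strongest published lower bound that we know of is due to Bandeira, Mixon and Steinerberger [5]. Their work on a matrix problem of Balan and Jiang [4] yields instances on the $\ell_1$ ball with $\rho_0=\Omega(\sqrt n)$.

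We prove that, for every fixed $r$,

$$\sup_{\rho_{\rm DC}\leqslant R}\rho_r=\Theta\Big(\frac{R}{\log^2R}\Big),\qquad
\sup_{\dim P=n}\rho_r=\frac{n}{(\log n)^{2+o(1)}},\qquad
\sup_{P=[-1,1]^n}\rho_r=\frac{\log n}{(\log\log n)^{2+o(1)}}.$$

Thus the copositive bound always gains a squared logarithm over the d.c. bound, and no fixed level guarantees more. Section 2 derives the upper bounds from an identity for Chebyshev polynomials. Section 3 gives a criterion under which $v^r$ is weak. Section 4, the main part of the paper, constructs matrices that satisfy the criterion. Section 5 deduces the three lower bounds, with polynomial dependence on $r$.

**Notation.** As in [2], $e$ is the vector of ones, $E=ee^T$ and $A\bullet B=\operatorname{tr}(AB)$. The symbols $\succeq$ and $\geqslant$ denote the semidefinite and entrywise orders, and $|\cdot|$ is applied entrywise to vectors and matrices. We write $\|\cdot\|$ for the Euclidean or spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

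## 2. Comparison of the D.C. and Copositive Ratios

The idea in this section is to split a feasible matrix of (2) into a small multiple of a d.c. feasible matrix and a part generated by points in a multiple of $P$.

**THEOREM 1.** *For every instance and every even $d\geqslant2$,*
$$\rho_0\leqslant \rho_{\rm DC}/d^2+2\cdot6^d.$$

*Proof.* Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and put
$$g(\lambda)=\frac{1-\mathcal T_d(1-2\lambda)}{2d^2}.$$
Then $0\leqslant g\leqslant d^{-2}$ on $[0,1]$. Since $d$ is even, $\mathcal T_d'\leqslant d^2$ on $(-\infty,1]$ and $\mathcal T_d'\geqslant d^2$ on $[1,\infty)$. Hence $\mathcal T_d(y)\geqslant1+d^2(y-1)$ for all real $y$, which says that $\lambda-g(\lambda)\geqslant0$ on $\Re$. We can therefore write
$$\lambda=g(\lambda)+\phi_1(\lambda)^2+\phi_2(\lambda)^2,\tag{3}$$
where the $\phi_i$ are real polynomials of degree at most $d/2$, bounded by one in absolute value on $[0,1]$. V. A. Markov's inequality [16] gives $|\phi_i^{(j)}(0)|\leqslant2^j\mathcal T_{d/2}^{(j)}(1)$. The absolute values of the coefficients of $\phi_i$ thus sum to at most $\mathcal T_{d/2}(3)\leqslant6^{d/2}$.

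Let $Z$ be optimal in (2), and let $J$ be the permutation matrix that exchanges opposite vertices. By averaging we may assume that $JZJ=Z$. Put $z=Ze$, discard the zero rows and columns of $Z$, and define
$$D=\operatorname{Diag}(z),\qquad K=D^{-1/2}ZD^{-1/2}.$$
Since $D-Z$ is diagonally dominant, $0\preceq K\preceq I$. With $\Phi_i=\phi_i(ZD^{-1})$, identity (3) gives
$$Z=D^{1/2}g(K)D^{1/2}+\Phi_1D\Phi_1^T+\Phi_2D\Phi_2^T.\tag{4}$$

The columns of $ZD^{-1}$ have $\ell_1$ norm one, so those of $\Phi_i$ have $\ell_1$ norm at most $6^{d/2}$. By symmetry of $P$, the columns of $W\Phi_i$ lie in $6^{d/2}P$. Each of the last two terms of (4) therefore has objective value at least $6^dv$.

The projector $\Pi=(I-J)/2$ commutes with $D$ and $K$, and it annihilates the unit vector $D^{1/2}e$. It follows that
$$Y=d^2D^{1/2}g(K)\Pi D^{1/2}+zz^T$$
satisfies $zz^T\preceq Y\preceq D$. Since $W\Pi=W$ and $Wz=0$, the first term of (4) has objective value $W^TQW\bullet Y/d^2\geqslant v_{\rm DC}/d^2$. Thus $v^0\geqslant v_{\rm DC}/d^2+2\cdot6^dv$, and we divide by $v<0$. □

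**COROLLARY 1.** *If $R\geqslant2$ and $\rho_{\rm DC}\leqslant R$, then $\rho_r\leqslant CR/\log^2R$ for all $r$. One may take $R=n$ in dimension $n\geqslant 2$, and $R=2\log(4n)$ when $P=[-1,1]^n$.*

*Proof.* For large $R$, apply Theorem 1 with the largest even $d$ such that $6^d\leqslant\sqrt R$. For bounded $R$, use $\rho_r\leqslant\rho_{\rm DC}$.

The two values of $R$ come from standard arguments. If $(Z,z)$ is feasible in (1), then $X=WZW^T$ satisfies
$$0\preceq X\preceq W\operatorname{Diag}(z)W^T.\tag{5}$$
By John's theorem we may choose coordinates in which $P$ lies between the centered balls of radii $1$ and $\sqrt n$. Then $Q\succeq vI$ and $\operatorname{tr}X\leqslant n$, so $Q\bullet X\geqslant nv$.

On the cube we follow [13]. Write $X=VV^T$ with $V^TQV$ diagonal. For a vector $\varepsilon$ of independent random signs, $x=V\varepsilon$ always satisfies $x^TQx=Q\bullet X$. Since $X_{ii}\leqslant1$, Hoeffding's inequality shows that $\|x\|_\infty^2\leqslant2\log(4n)$ with positive probability. □

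The same argument applies to the problem in [4, 5]. That problem asks for the least $C_n$ such that every Hermitian $A\succeq0$ of order $n$ with $\sum|A_{ij}|=1$ can be written as $\sum x_jx_j^*$ with $\sum\|x_j\|_1^2\leqslant C_n$. Use (4) with $Z=A$, $D=\operatorname{Diag}(|A|e)$ and conjugate transposes. The first term has trace at most $d^{-2}$, so its spectral decomposition costs at most $n/d^2$. The other two cost at most $6^d$ each. Hence $C_n=O(n/\log^2n)$, improving the bound $C_n\leqslant n$ in those papers.

To translate the lower bound of [5] into our setting, take such a matrix $A$ with real entries and put $G=|A|+D$. Then $Z=\frac18\left(\begin{smallmatrix}G+A&G-A\\G-A&G+A\end{smallmatrix}\right)$ is feasible in (2) for $W=(I,-I)$, and $WZW^T=A/2$.

## 3. A Criterion for Weak Copositive Bounds

A *test system* in $\Re^p$ is a finite collection of real weights $\mu_j$ and vectors $\xi_j$ such that
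$$\sum_j|\mu_j|\leqslant1,\qquad\|\xi_j\|_1\leqslant1,\qquad\sum_j\mu_j\xi_j\xi_j^T\succeq0.$$
The weights may be negative.

**LEMMA 1.** *Let $(P,Q)$ be an instance, let $B$ be an $n\times p$ matrix with columns in $P$, and let $(\mu_j,\xi_j)$ be a test system. Put $\gamma_j=\xi_j^TB^TQB\xi_j$. If $\sum\mu_j\gamma_j\leqslant-\alpha<0$ and $\sum|\mu_j\gamma_j|\leqslant\omega$, then for every $r\geqslant0$,*
$$v^r\leqslant-\frac{\alpha^2}{160^2(r+2)^8\,\omega}.$$

*Proof.* Put $d=r+2$ and fix $0<\theta\leqslant1$. We begin with an estimate for a polynomial $G(s,t)=\sum G_{ij}s^it^j$ of degree at most $d$, with scalar or vector coefficients. Suppose that $\|G\|\leqslant K$ for $0\leqslant s\leqslant1$, $|t|\leqslant\theta s$. For $|u|\leqslant1$, two applications of Markov's inequality on $[0,1]$ bound the coefficient of $s^2$ in $G(s,\theta us)$ by $2d^4K$. Taking $u=0,\pm1$ gives
$$\|G_{20}\|\leqslant2d^4K,\qquad\|G_{11}\|\leqslant2d^4K/\theta,\qquad\|G_{02}\|\leqslant4d^4K/\theta^2.\tag{6}$$

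Now suppose that $M=W^TQW+\beta E\in\mathcal K_r$. Average the defining sum of squares over sign changes of the variables, as in [19]. This expresses $(e^Tz)^rz^TMz$ as a sum of terms of degree $d$, each a monomial in $z$ times a square.

Choose $z^0,z^{i+},z^{i-}\in\Delta$ whose images under $W$ are, respectively, zero, the $i$th column of $B$, and its negative. Substitute
$$z=y_0z^0+\sum_i(y_i^+z^{i+}+y_i^-z^{i-}),\qquad y_0=1-e^Ty^+-e^Ty^-.$$
We find that
$$F=\beta+(y^+-y^-)^TB^TQB(y^+-y^-)$$
is a sum of terms of degree at most $d$, each a monomial in $(y_0,y^+,y^-)$ times a square. In particular $\beta\geqslant0$. The terms whose monomial involves only $y_0$ sum to $\|q'\|^2+y_0\|q''\|^2$ for vectors of polynomials $q',q''$. Let $q=(q',q'')$.

Fix $j$, put $\kappa_j=\beta/\theta+\theta|\gamma_j|$, and restrict all polynomials to
$$y^\pm=(s|\xi_j|\pm t\xi_j)/4.$$
Then $F=\beta+\gamma_jt^2/4$. On the triangle $|t|\leqslant s\leqslant1$ we have $y^\pm\geqslant0$ and $y_0\geqslant1/2$. Every $y_i^\pm$ is a multiple of $s+t$ or of $s-t$, so
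$$F=\|q'\|^2+y_0\|q''\|^2+G^++G^-,\tag{7}$$
where $G^\pm$ is divisible by $s\pm t$ and $0\leqslant G^\pm\leqslant F$ on the triangle.

We compare coefficients of $t^2$ in (7). Divisibility gives $G^\pm_{02}=\pm G^\pm_{11}-G^\pm_{20}$. Thus (6), with $K=\beta+\theta^2|\gamma_j|$, yields $|G^\pm_{02}|\leqslant4d^4\kappa_j$.

Since $y_0=1$ when $s=0$, the first two terms of (7) contribute $\|q_{01}\|^2+2q_{00}^Tq_{02}$. Here $q_{01}=A\xi_j$ for a matrix $A$ independent of $j$, and $\|q_{00}\|^2\leqslant\beta$. On the triangle $\|q\|^2\leqslant2(\beta+|\gamma_j|)$, so the case $\theta=1$ of (6) gives
$$2|q_{00}^Tq_{02}|\leqslant8\sqrt2\,d^4\sqrt{\beta(\beta+|\gamma_j|)}\leqslant12d^4\kappa_j.$$
Altogether,
$$\big|\gamma_j/4-\|A\xi_j\|^2\big|\leqslant20d^4\kappa_j.$$

The definition of a test system implies that $\sum\mu_j\|A\xi_j\|^2\geqslant0$. Therefore $\alpha\leqslant80d^4(\beta/\theta+\theta\omega)$. Choosing $\theta=\alpha/(160d^4\omega)\leqslant 1$ gives $\beta\geqslant\alpha^2/(160^2d^8\omega)$. □

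## 4. Construction of the Instances

Let $\mathcal X_k$ be the set of integer vectors $x\in\Re^p$ with $\|x\|_1\leqslant k$. For $k\leqslant p$,
$$|\mathcal X_k|\leqslant\binom{2p+k}{k}\leqslant(9p/k)^k.\tag{8}$$
This section is devoted to the following result.

**THEOREM 2.** *For every sufficiently large integer $k$ there exist $p$ with $k\leqslant p\leqslant k(\log k)^C$, a number $\delta\geqslant c/\log^2k$, matrices $S,T\succeq0$ of order $p$, and a test system with at most $3p$ members, such that*

*(a) $S_{ii}\leqslant2$ and $T_{ii}\leqslant1$ for all $i$;*

*(b) $x^T(S-T)x\geqslant0$ for all $x\in\mathcal X_k$;*

*(c) $\sum\mu_j\xi_j^T(S-T)\xi_j\leqslant-\delta/40$ and $\sum|\mu_j|\xi_j^T(S+T)\xi_j\leqslant7\delta$.*

We will put sparse orthogonal matrices on the edges of a graph. The resulting Laplacian is positive definite because products along different routes disagree. Sparse vectors cannot detect the disagreement, since they spread out before they travel around a cycle. Laplacians of this kind appear in Kitaev's clock construction [12], and randomized Hadamard matrices are used to spread vectors in [1]. The contrast between local and global positivity is in the spirit of [10].

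Let $L$ be the least positive integer with $2^L\geqslant k(2L^6)^{22}$, and let $h$ be the power of two in $[L^6,2L^6)$. Define
$$N=2^L,\qquad m=h^8=2^b,\qquad t=\lceil L/\log_2h\rceil,\qquad\ell=(2t+2)b.$$
For large $k$ we have $L\sim\log_2k$ and
$$kh^6\leqslant N/m^2,\qquad N\leqslant kL^{C},\qquad h^t\geqslant N,\qquad16L\leqslant\ell\leqslant17L,\qquad t=o(L).$$

Let $\Gamma$ consist of two *hubs* $o_0,o_1$ joined by $8L$ internally disjoint paths of length $5\ell$, called *arms*. Its vertex set $\mathcal V$ has size $O(L^2)$, and it has at most $2|\mathcal V|$ edges. Put $p=N|\mathcal V|$, and write $x\in\Re^p$ as $(x_u)_{u\in\mathcal V}$ with $x_u\in\Re^N$.

Divide each arm into *segments* of $b$ edges. Two segments are *adjacent* if they share an end, so each is adjacent to at most $8L$ others. For $\sigma=0,1$, let $\Gamma_\sigma$ be the tree obtained by deleting $o_{1-\sigma}$. A *tree path* is a path in one of these trees. The segment ends cut a tree path into at most $20t+20\leqslant L$ *pieces*, which lie in distinct segments. A segment of the path is *inner* if its piece is neither first nor last. All walks below are non-backtracking, and length zero is allowed.

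For each segment we choose a partition of $\{1,\dots,N\}$ into *blocks* of size $m$. Blocks of different segments are regarded as distinct. Two blocks of adjacent segments are joined by one *link* for each index that they share. A family of blocks is *small* if it has at most $N/m^2$ members.

**LEMMA 2.** *The partitions can be chosen so that every small family $\mathcal G$ spans at most $h|\mathcal G|/2$ links. In particular, at most $|\mathcal G|/h$ members of $\mathcal G$ have more than $h^2$ links to $\mathcal G$.*

*Proof.* Choose independent uniform partitions with labeled blocks. Fix two adjacent segments and $s\leqslant N/m^2$ of their blocks. The number of links among these blocks is the size of the intersection of two independent random sets, each of size at most $sm$. It is at least $3Ls$ with probability at most
$$\binom{sm}{3Ls}\Big(\frac{sm}N\Big)^{3Ls}\leqslant L^{-3Ls}\leqslant N^{-3s}.$$
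There are at most $N^s$ choices of blocks and $O(L^3)$ adjacent pairs, so with positive probability none of these events occurs. Summing over adjacent pairs then bounds the number of links in $\mathcal G$ by $24L^2|\mathcal G|\leqslant h|\mathcal G|/2$. □

Fix such partitions and identify each block with $\{0,1\}^b$. Orient the edges from $o_0$ towards $o_1$. If $a$ is the $j$th edge of a segment, let $H_a$ be the $N\times N$ matrix that applies $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the $j$th binary digit within each block of that segment. Put
$$U_a=D_aH_aD_a',\qquad U_{\bar a}=U_a^T,$$
where $\bar a$ is the reverse of $a$, and $D_a,D_a'$ are diagonal sign matrices to be chosen later.

For a walk $\pi=a_1\cdots a_s$ let $U_\pi=U_{a_s}\cdots U_{a_1}$. The product across a whole segment is block diagonal, and all entries within a block equal $\pm m^{-1/2}=\pm h^{-4}$. For a family $\mathcal G$, let $U_a^{\mathcal G}$ be $U_a$ with the diagonal blocks outside $\mathcal G$ replaced by zero. Define $U_\pi^{\mathcal G}$ as the corresponding product. All these matrices have norm at most one.

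**LEMMA 3.** *The following hold for every choice of signs.*

*(i) If $\mathcal G$ is small and $\pi$ has length at least $j\ell$, where $j$ is a positive integer, then $\|U_\pi^{\mathcal G}\|\leqslant h^{-j}$.*

*(ii) For each $x\in\mathcal X_k$ there is a family $\mathcal F(x)$ of at most $16Lk$ blocks, independent of the signs, such that*
$$|x_w^T(U_\pi^{\mathcal G}-U_\pi^{\mathcal F(x)})x_u|\leqslant\|x_u\|\|x_w\|/h$$
*for every small $\mathcal G\supseteq\mathcal F(x)$ and every tree path $\pi$ from $u$ to $w$.*

*Proof.* Let $\pi$ be a tree path. Suppose that $\mathcal G'$ is obtained from $\mathcal G$ by deleting blocks of inner segments of $\pi$, each with at most $2h^2$ links to $\mathcal G$. We claim that
$$\|U_\pi^{\mathcal G}-U_\pi^{\mathcal G'}\|\leqslant2L/h^2.\tag{9}$$
To see this, make the deletions one segment at a time. In a deleted block, the only rows and columns that affect the product are those indexed by surviving blocks of the following and preceding segments. There are at most $2h^2$ of each, so the relevant submatrix has norm at most $2h^2h^{-4}$. The deleted blocks of one segment are disjoint, and there are at most $L$ segments. This proves (9). Consequently $t$ rounds of such deletions change the product by at most $2tL/h^2\leqslant1/h$.

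For (i) it suffices to treat a walk of length $\ell$. Such a walk is a tree path and contains $2t+1$ consecutive whole segments. We may assume that $\pi$ consists of these segments, numbered $-t,\dots,t$, and that $\mathcal G$ contains no blocks from elsewhere.

In round $j=1,\dots,t$, delete from the segments numbered $|i|\leqslant t-j$ all blocks with at most $h^2$ links to the current family. Let $\mathcal G_j$ be the survivors in those segments, with $\mathcal G_0=\mathcal G$. Each member of $\mathcal G_j$ belongs to $\mathcal G_{j-1}$ and has more than $h^2$ links to it. Lemma 2 gives $|\mathcal G_j|\leqslant|\mathcal G_{j-1}|/h$. After $t$ rounds the middle segment is empty and the product is zero, which proves (i).

For (ii), begin with all blocks that contain a nonzero coordinate of $x_u$ for some vertex $u$ of their segment, ends included. There are at most $8Lk$ of them. As long as some block outside the family has more than $h$ links to it, add that block. If $8Lk$ additions occurred, we would have a small family of at most $16Lk$ blocks with more than $8Lkh$ links, contradicting Lemma 2. Let $\mathcal F=\mathcal F(x)$ be the final family.

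Blocks of $\mathcal G\setminus\mathcal F$ outside the inner segments of $\pi$ do not affect $x_w^TU_\pi^{\mathcal G}x_u$, so discard them. In each round, delete the blocks of $\mathcal G\setminus\mathcal F$ with at most $h^2$ links to the current $\mathcal G\setminus\mathcal F$. These have at most $h^2+h$ links to $\mathcal G$, so (9) applies. By Lemma 2, only $\mathcal F$ remains after $t$ rounds. □

Next we use the signs to pass from small families to the full products. Let $U^{(i)}$ be the product along the $i$th arm.

**LEMMA 4.** *The signs can be chosen so that $\|\sum_iU^{(i)}\|\leqslant4L$ and*
$$|x_w^T(U_\pi-U_\pi^{\mathcal F(x)})x_u|\leqslant2\|x_u\|\|x_w\|/h\tag{10}$$
*for every $x\in\mathcal X_k$ and every tree path $\pi$ from $u$ to $w$.*

*Proof.* Choose all signs independently and uniformly. For $\nu$ fixed orthogonal matrices $O_i$ of order $N$ and independent signs $\varepsilon_i$, the matrix Rademacher inequality [17] states that
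$$\Pr\Big(\Big\|\sum\varepsilon_iO_i\Big\|\geqslant s\Big)\leqslant2N\exp(-s^2/(2\nu)).$$
The $U^{(i)}$ are independent and symmetrically distributed. The first assertion therefore fails with probability at most $2N\exp(-L)=o(1)$.

Fix $x$ and $\pi$, with $x_u,x_w\ne0$. Let $V_1,\dots,V_s$ be the products along the pieces of $\pi$, and put $\tau=(kh^5)^{-1/2}$. Starting from $y_0=x_u$, proceed as follows for $j=1,\dots,s$. Let $\mathcal G_j$ consist of those blocks of the $j$th segment that belong to $\mathcal F(x)$ or contain a coordinate where $|y_{j-1}|$ exceeds $\tau\|x_u\|$. Let $z_j$ be the part of $y_{j-1}$ outside these blocks, and set $y_j=V_j(y_{j-1}-z_j)$.

Since $\|y_j\|\leqslant\|x_u\|$, the family $\mathcal G=\mathcal F(x)\cup\bigcup_j\mathcal G_j$ has at most $16Lk+L\tau^{-2}\leqslant kh^6$ members, and is small. Moreover,
$$U_\pi x_u=U_\pi^{\mathcal G}x_u+\sum_{j=1}^sV_s\cdots V_jz_j.\tag{11}$$

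The vector $z_j$ depends only on the signs in earlier pieces, and $\|z_j\|_\infty\leqslant\tau\|x_u\|$. Condition on all signs except those in the rightmost diagonal factor of $V_j$. Then $x_w^TV_s\cdots V_jz_j$ is a sum of independent signs whose squared coefficients total at most $\tau^2\|x_u\|^2\|x_w\|^2$. By Hoeffding's inequality, its absolute value exceeds $h^{-2}\|x_u\|\|x_w\|$ with probability at most $2\exp(-kh/2)$.

By (8) there are $\exp(O(k\log L))$ triples $(x,\pi,j)$. With probability $1-o(1)$, none of these events occurs. Since $s/h^2\leqslant1/h$, equation (11) and Lemma 3(ii) now give (10). □

The last ingredient is a matrix version of the recursion behind the Ihara–Bass formula [6].

**LEMMA 5.** *Suppose that matrices $B_a$ on the directed edges of $\Gamma$ satisfy $\|B_a\|\leqslant1$, $B_{\bar a}=B_a^T$ and $\sum_\pi\|B_\pi\|<\infty$, where the sum is over all walks. Then for every $x$,*
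$$\sum_{u,w}\ \sum_{\pi:u\to w}x_w^TB_\pi x_u\geqslant0.$$

*Proof.* Let $F(\theta)$ have $(w,u)$ block $\sum_{\pi:u\to w}\theta^{|\pi|}B_\pi$. This matrix is symmetric and continuous on $[0,1]$, and $F(0)=I$. It suffices to show that it is nonsingular for $\theta<1$.

Suppose that $F(\theta)x=0$. Let $f_a$ be the sum of $\theta^{|\pi|}B_\pi x_{u(\pi)}$ over walks whose last edge is $a$, where $u(\pi)$ is the initial vertex. If $a$ leaves $u$, then
$$f_a=\theta B_a\big((F(\theta)x)_u-f_{\bar a}\big)=-\theta B_af_{\bar a}.$$
Thus $\|f_a\|\leqslant\theta^2\|f_a\|$, and every $f_a$ vanishes. Since $(F(\theta)x)_u$ equals $x_u$ plus the sum of the $f_a$ over edges entering $u$, we obtain $x=0$. □

*Proof of Theorem 2.* Fix signs as in Lemma 4. For an edge $a$ oriented from $u$ to $w$, let $\nabla_ax=x_w-U_ax_u$. Put
$$\mathcal L=\sum_a\nabla_a^T\nabla_a,\qquad\delta=\frac1{150\ell^2},$$
with each edge counted once. Note that $\operatorname{tr}\mathcal L\leqslant4p$.

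We first show that $\mathcal L\succeq\delta I$. Let $\mathcal E_i$ be the contribution of arm $i$ to $\mathcal E=x^T\mathcal Lx$. Cauchy–Schwarz along each arm and Lemma 4 give
$$5\ell\mathcal E\geqslant\sum_i\|x_{o_1}-U^{(i)}x_{o_0}\|^2\geqslant8L\big(\|x_{o_0}\|^2+\|x_{o_1}\|^2-\|x_{o_0}\|\|x_{o_1}\|\big)\geqslant4L\|x_{o_0}\|^2.$$
For $u$ on arm $i$ we also have $\|x_u\|^2\leqslant2\|x_{o_0}\|^2+10\ell\mathcal E_i$. Assign the two hubs to different arms, so that each arm accounts for at most $5\ell$ vertices. Summing gives
$$\|x\|^2\leqslant80L\ell\|x_{o_0}\|^2+50\ell^2\mathcal E\leqslant150\ell^2\mathcal E.$$

The matrices $\nabla_a$ have at most $2p$ rows in total, each of $\ell_1$ norm $1+\sqrt2<3$. Take these rows divided by three, with weights $9/(20p)$, and the $p$ coordinate vectors, with weights $-\delta/(20p)$. They form a test system, and
$$\sum\mu_j\xi_j\xi_j^T=\frac{\mathcal L-\delta I}{20p},\qquad\sum|\mu_j|\xi_j\xi_j^T=\frac{\mathcal L+\delta I}{20p}.\tag{12}$$

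We now define $S$ and $T$. For $\sigma=0,1$, let $\psi_\sigma$ and $\chi_\sigma$ be the following functions of the distance from $o_\sigma$. The function $\psi_\sigma$ equals one up to distance $2\ell$, decreases linearly to zero at $3\ell$, and then stays zero. The function $\chi_\sigma$ equals one up to distance $4\ell$ and decreases linearly to zero at $5\ell$. Note that $\psi_0+\psi_1=1$.

Let $O_{\sigma u}$ be the product along the path from $u$ to $o_\sigma$ in $\Gamma_\sigma$. For a function $f$ vanishing at $o_{1-\sigma}$, define
$$A_\sigma(f)x=\sum_{u\in\Gamma_\sigma}f(u)O_{\sigma u}x_u.$$
Set
$$S=\frac14\sum_\sigma A_\sigma(\chi_\sigma+\psi_\sigma)^TA_\sigma(\chi_\sigma+\psi_\sigma)+\frac\delta8I,\qquad
T=\frac14\sum_\sigma A_\sigma(\chi_\sigma-\psi_\sigma)^TA_\sigma(\chi_\sigma-\psi_\sigma).$$
Then $S-T=M+\delta I/8$, where
$$x^TMx=\sum_\sigma\sum_{u,w\in\Gamma_\sigma}\psi_\sigma(u)\chi_\sigma(w)\,x_w^TU_{\pi_\sigma(u,w)}x_u\tag{13}$$
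and $\pi_\sigma(u,w)$ is the path from $u$ to $w$ in $\Gamma_\sigma$. We have $M_{ii}=1$ and $T_{ii}\leqslant1/2$, which proves (a).

For an edge $a$ from $u$ to $w$, the matrix $A_\sigma(f)\nabla_a^T$ is $f(w)-f(u)$ times an orthogonal matrix independent of $f$. This includes the edges at the deleted hub, where $f$ vanishes. Consequently
$$\operatorname{tr}\big(A_\sigma(f)\mathcal LA_\sigma(g)^T\big)=N\sum_{a=(u,w)}(f(w)-f(u))(g(w)-g(u)).$$
The functions $\psi_\sigma$ and $\chi_\sigma$ vary on disjoint sets of edges. Hence $M\bullet\mathcal L=0$ and $T\bullet\mathcal L=8LN/\ell\leqslant60\delta p$. It follows that
$$(S-T)\bullet(\mathcal L-\delta I)\leqslant-\delta p/2,\qquad(S+T)\bullet(\mathcal L+\delta I)\leqslant123\,\delta p.$$
Together with (12), this proves (c).

To prove (b), fix $x\in\mathcal X_k$ and put $B_a=U_a^{\mathcal F(x)}$. In (13), replace each $U_\pi$ by $B_\pi$, and then drop the paths of length at least $\ell$. By (10), Lemma 3(i) and $\psi_0+\psi_1=1$, the total change is at most $3|\mathcal V|\|x\|^2/h$.

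If $\psi_\sigma(u)>0$, every walk from $u$ of length less than $\ell$ is a path in $\Gamma_\sigma$ on which $\chi_\sigma=1$. What remains of (13) is therefore exactly
$$\sum_{u,w}\ \sum_{\pi:u\to w,\ |\pi|<\ell}x_w^TB_\pi x_u.\tag{14}$$

Walks branch only at the start and at hubs. From a given vertex there are thus at most $2\ell(8L)^{j+1}$ walks with length in $[j\ell,(j+1)\ell)$. By Lemma 3(i), the sum of $\|B_\pi\|$ over all walks of length at least $\ell$ from that vertex is at most
$$\sum_{j\geqslant1}2\ell(8L)^{j+1}h^{-j}=O(L^3/h).$$
So Lemma 5 applies. Using $2\|x_u\|\|x_w\|\leqslant\|x_u\|^2+\|x_w\|^2$ and reversal of walks, we see that (14) differs from the nonnegative sum in that lemma by $O(L^3/h)\|x\|^2$.

We conclude that $x^TMx\geqslant-O(L^{-3})\|x\|^2$. Since $\delta$ has order $L^{-2}$, this is at least $-\delta\|x\|^2/8$ for large $k$, which proves (b). □

## 5. The Worst-Case Ratios

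To pass from integer vectors to the $\ell_1$ ball we use Maurey's sampling argument; compare the grid approximation in [8].

**LEMMA 6.** *Let $k\geqslant2$. If $M$ is symmetric, $M_{ii}\leqslant3$ for all $i$, and $y^TMy\geqslant0$ on $\mathcal X_k$, then $x^TMx\geqslant-6\|x\|_1^2/k$ for all $x$.*

*Proof.* Assume that $\|x\|_1=1$. Let $y$ be a sum of $k$ independent vectors, each equal with probability $|x_i|$ to the $i$th coordinate vector multiplied by $\operatorname{sign}(x_i)$. Then
$$0\leqslant\mathbb E\,y^TMy\leqslant k(k-1)x^TMx+3k.\qquad\square$$

**THEOREM 3.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $R$ and $n$ and all $r\geqslant0$, with $c_r=c(r+2)^{-8}$. The suprema are over instances, so $P=-P$ is full-dimensional and $Q\not\succeq0$.*

$$\text{(i)}\qquad \frac{c_rR}{\log^2R}\ \leqslant\ \sup_{\rho_{\rm DC}\leqslant R}\rho_r\ \leqslant\ \frac{CR}{\log^2R},$$

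$$\text{(ii)}\qquad\frac{c_rn}{\log^2n\,\log\log n}\ \leqslant\ \sup_{\dim P=n}\rho_r\ \leqslant\ \frac{Cn}{\log^2n},$$

$$\text{(iii)}\qquad\frac{c_r\log n}{(\log\log n)^2\log\log\log n}\ \leqslant\ \sup_{P=[-1,1]^n}\rho_r\ \leqslant\ \frac{C\log n}{(\log\log n)^2}.$$

*Proof.* The upper bounds are Corollary 1.

(i) Apply Theorem 2 with $k=\lceil6R\rceil$. Let $P$ be the $\ell_1$ ball in $\Re^{p+1}$, and let $Q=(S-T)\oplus(-1/R)$. Lemma 6 gives $v=-1/R$. By (5) and Theorem 2(a) we have $v_{\rm DC}\geqslant-1$, so $\rho_{\rm DC}\leqslant R$. Now apply Lemma 1, taking for $B$ the inclusion of the first $p$ coordinates, with $\alpha=\delta/40$ and $\omega=7\delta$. It gives $v^r\leqslant-c_r/\log^2R$, as required.

(ii) Apply Theorem 2 with $k=n$, and put $k'=\lfloor\varepsilon n/\log\log n\rfloor$ for a small absolute constant $\varepsilon>0$. Let $\mathcal Y$ consist of $\mathcal X_{k'}$ and the vectors $\xi_j$. Since $p\leqslant n(\log n)^C$, estimate (8) gives $\log|\mathcal Y|\leqslant C\varepsilon n$ for large $n$.

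The Johnson–Lindenstrauss lemma [11] states that, for any $\nu\geqslant2$ vectors and $0<\eta<1$, there is a matrix $G$ with $O(\eta^{-2}\log\nu)$ rows such that each of the vectors satisfies
$$\|y\|^2\leqslant\|Gy\|^2\leqslant(1+\eta)\|y\|^2.$$
Apply it with $\eta=1/560$ to $S^{1/2}x$ and $T^{1/2}x$ for $x\in\mathcal Y$. If $\varepsilon$ is small enough, $G$ has at most $n/2$ rows. The matrix
$$M=S^{1/2}G^TGS^{1/2}-(1+\eta)^{-1}T^{1/2}G^TGT^{1/2}$$
then has rank at most $n$, and
$$0\leqslant x^TMx-x^T(S-T)x\leqslant\eta\,x^T(S+T)x\qquad(x\in\mathcal Y).$$
Thus $M$ satisfies the hypotheses of Lemma 6 with $k'$ in place of $k$. By Theorem 2(c),
$$\sum\mu_j\xi_j^TM\xi_j\leqslant-\delta/80,\qquad\sum|\mu_j\xi_j^TM\xi_j|\leqslant8\delta.\tag{15}$$
In particular $M\not\succeq0$.

Write $M=B^TQB$, where $B$ is $n\times p$ and has rank $n$, and let $P$ be the image of the $\ell_1$ ball under $B$. Then $(P,Q)$ is an instance in dimension $n$ with $v\geqslant-6/k'$. Lemma 1 and (15) give $v^r\leqslant-c_r/\log^2n$, which proves (ii).

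(iii) Let $(P',Q')$, $B'$ and $k'$ be obtained as in (ii) in dimension $d=\lfloor\log_5n\rfloor$. Let $\|\cdot\|_{P'}$ be the norm with unit ball $P'$. The dual unit ball has a $1/2$-net, in the dual norm, with at most $5^d\leqslant n$ points. Use these points as the rows of an $n\times d$ matrix $F$, adding zero rows if necessary. Then
$$\tfrac12\|y\|_{P'}\leqslant\|Fy\|_\infty\leqslant\|y\|_{P'}.$$

With $F^+$ the pseudoinverse of $F$, put
$$Q=(F^+)^TQ'F^++\lambda(I-FF^+).$$
By compactness, as $\lambda\to\infty$ the minimum of $x^TQx$ on the cube tends to
$$\min\{y^TQ'y\mid\|Fy\|_\infty\leqslant1\}\geqslant-24/k'.$$
Fix $\lambda$ so large that $v\geqslant-30/k'$. The columns of $B=FB'$ lie in the cube, and $B^TQB=B'^TQ'B'$. Lemma 1 and (15) therefore give $v^r\leqslant-c_r/\log^2d$. Hence $\rho_r\geqslant c_rd/(\log^2d\,\log\log d)$, which proves (iii). □

The instances above do not depend on $r$. In particular, to obtain a bounded ratio for all forms on the cube, the level must be at least $(\log n)^{1/8-o(1)}$, even though every vertex is used.

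For fixed $r$, part (i) is sharp up to a constant factor. Parts (ii) and (iii) leave factors of $\log\log n$ and $\log\log\log n$, which arise from the term $\log(p/k')$ in the dimension reduction. We do not know whether these factors can be removed, and we have not optimized the dependence on $r$.

## References

1. Ailon, N. and Chazelle, B. (2009), The fast Johnson–Lindenstrauss transform and approximate nearest neighbors, *SIAM Journal on Computing*, 39, 302–322.
2. Anstreicher, K.M. and Burer, S. (2005), D.C. versus copositive bounds for standard QP, *Journal of Global Optimization*, 33, 299–312.
3. Ao, Y. and Xia, Y. (2026), The optimal D.C. bound is dominated by the reciprocal of the Lovász theta number, arXiv:2611.29895.
4. Balan, R. and Jiang, F. (2024), Factorization of positive-semidefinite operators with absolutely summable entries, arXiv:2409.20372.
5. Bandeira, A.S., Mixon, D.G. and Steinerberger, S. (2024), A lower bound for the Balan–Jiang matrix problem, arXiv:2405.06154.
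6. Bass, H. (1992), The Ihara–Selberg zeta function of a tree lattice, *International Journal of Mathematics*, 3, 717–797.
7. Bomze, I.M. (2002), Branch-and-bound approaches to standard quadratic optimization problems, *Journal of Global Optimization*, 22, 17–37.
8. Bomze, I.M. and de Klerk, E. (2002), Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *Journal of Global Optimization*, 24, 163–185.
9. Bomze, I.M., Frommlet, F. and Rubey, M. (2007), Improved SDP bounds for minimizing quadratic functions over the $\ell_1$-ball, *Optimization Letters*, 1, 49–59.
10. Charikar, M., Makarychev, K. and Makarychev, Y. (2010), Local global tradeoffs in metric embeddings, *SIAM Journal on Computing*, 39, 2487–2512.
11. Johnson, W.B. and Lindenstrauss, J. (1984), Extensions of Lipschitz mappings into a Hilbert space, *Contemporary Mathematics*, 26, 189–206.
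12. Kitaev, A.Yu., Shen, A.H. and Vyalyi, M.N. (2002), *Classical and Quantum Computation*. American Mathematical Society, Providence.
13. Nemirovski, A., Roos, C. and Terlaky, T. (1999), On maximization of quadratic form over intersection of ellipsoids with common center, *Mathematical Programming*, 86, 463–473.
14. Parrilo, P.A. (2000), Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization. Ph.D. thesis, California Institute of Technology.
15. Pınar, M.Ç. and Teboulle, M. (2006), On semidefinite bounds for maximization of a non-convex quadratic objective over the $\ell_1$ unit ball, *RAIRO Operations Research*, 40, 253–265.
16. Rivlin, T.J. (1990), *Chebyshev Polynomials*, second edition. Wiley, New York.
17. Tropp, J.A. (2012), User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, 12, 389–434.
18. Xia, Y. (2013), New results on semidefinite bounds for $\ell_1$-constrained nonconvex quadratic optimization, *RAIRO Operations Research*, 47, 285–297.
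19. Zuluaga, L.F., Vera, J. and Peña, J. (2006), LMI approximations for cones of positive semidefinite forms, *SIAM Journal on Optimization*, 16, 1076–1091.
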